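# The Least Bias of Weighted Deconvolution Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighting of a sample contaminated by additive measurement error is considered. Oracle weights remove the bias exactly, but they depend on the target density. We determine how much bias can be removed by weights computed from the data. Suppose that the errors in $\mathbb R^d$ have a known ordinary smooth distribution of order $\alpha$. Suppose also that the target has Hölder smoothness $\beta$ and is bounded away from zero around a cube, and that bias is measured by functions of smoothness $s$ supported in that cube. For non-negative weights with mean one and expected mean square at most $W$, the least worst case bias has exact order $(n\log W)^{-(\beta+s)/(2\alpha+d)}$, for every $W$ between a large constant and $n$. No estimator that is a probability distribution improves on the order for $W=n$. For signed weights, and $W$ up to a small power of $n$, the factor $\log W$ is replaced by $W$. When $s>\alpha$, one set of non-negative weights can match the unbiased root-$n$ estimators of all the corresponding functionals if and only if $\beta+s\ge\alpha+d/2$. We also give a weighting rule that depends only on the error distribution. At positive Hölder targets it reproduces the classical estimator on bounded sets, for every smooth compactly supported kernel and a wide range of bandwidths. Further results cover targets that may vanish, and normal mixtures observed with normal error.

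**Key words:** Bias, Calibration, Errors in variables, Measurement error, Non-negativity, Weights.

## 1 Introduction

This article concerns the extent to which a contaminated sample can be made to behave like an uncontaminated one by attaching weights to the observations. The data are random vectors in $\mathbb R^d$,

$$Y_i=X_i+Z_i\qquad(i=1,\dots,n),\tag{1}$$

where all the variables on the right are independent. The $X_i$ have unknown distribution $\mu$ with density $f$, and the $Z_i$ have known distribution $\eta$. The density of $Y_i$ is $g=f*\eta$. We write $\psi_a$ for the Fourier transform of a function or measure $a$, and $\mu(\varphi)=\int\varphi\,d\mu$.

The classical estimator of $f$, due to Stefanski and Carroll (1990), is

$$\breve f(x)=\frac1n\sum_{i=1}^nK^Z_h(x-Y_i),\qquad \psi_{K_h^Z}(t)=\psi_K(ht)/\psi_\eta(t).\tag{2}$$

It attains the optimal rates found by Carroll and Hall (1988) and Fan (1991). Linear functionals can be estimated in the same way (Butucea and Comte, 2009). Söhl and Trabs (2012) showed that a single estimator of this type is efficient for a large class of functionals. These estimators are signed, however, and so cannot be passed to a procedure that expects a distribution or a data set.

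Hazelton and Turlach (2009) proposed keeping the ordinary kernel and changing the empirical distribution. Their estimator is

$$\hat f_{\boldsymbol w}=K_h*\hat\mu_{\boldsymbol w},\qquad \hat\mu_{\boldsymbol w}=\frac1n\sum_{i=1}^nw_i\delta_{Y_i},\tag{3}$$

where $K_h=h^{-d}K(\cdot/h)$. The weights are non-negative, they average one, and they are kept in check by a ridge penalty on $\overline{w^2}=n^{-1}\sum w_i^2$. The motivation came from the oracle weights $w_{0i}=f(Y_i)/g(Y_i)$. With these, $\hat\mu_{\boldsymbol w_0}(\varphi)$ is unbiased for $\mu(\varphi)$ for every bounded $\varphi$, while $\mathrm E\,\overline{w_0^2}=\int f^2/g$ does not grow with $n$. How nearly data driven weights can imitate this behaviour was left open.

Subsequent work has examined weights derived from parametric models (Hazelton and Turlach, 2010; Delaigle and Hall, 2014), and other constrained estimators (Yang et al., 2020; Kent and Ruppert, 2022). Groeneboom (2013) discusses estimation of smooth functionals by nonparametric maximum likelihood. The usual minimax theory does not answer the question about the oracle. For any one norm, non-negativity can be imposed by projection at the cost of a factor of two. Projection creates bias, though, and the appeal of the oracle is that the same weights serve every purpose.

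Several related questions have been studied in other settings. Bickel and Ritov (2003) asked when one estimator can be plugged in to many functionals. Low (1995) and Derumigny and Schmidt-Hieber (2023) gave lower bounds for the trade-off between bias and variance. Jacob and Thiery (2015) and Abowd et al. (2021) found conflicts between non-negativity and accuracy, in simulation and in data privacy respectively. Raskhodnikova et al. (2021) compared sampling from a distribution with learning it, under privacy constraints.

Here we find the exact order of the least bias for every size of the ridge penalty above a constant, when the errors are ordinary smooth and the target is locally bounded away from zero. With a bounded penalty, non-negativity does not affect the order of the bias. Beyond that point it has an exponential cost. The lower bounds apply to every estimator that is a probability distribution, including maximum likelihood and Bayes estimators, and they are attained by weights on the data.

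The results for ordinary smooth errors are stated in section 2. The optimal weights are constructed in section 3. Normal errors are treated in section 4, and section 5 contains closing remarks. Proofs are in the appendices.

## 2 Data Driven Weights in Theory

### 2.1 The Setting

We use two conditions on the errors, with the same $\alpha>0$ in each.

**(E1)** $|\psi_\eta(t)|\ge c(1+|t|)^{-\alpha}$ for all $t$, and the support of $\eta$ contains the origin.

**(E2)** $\psi_\eta$ and its partial derivatives of order at most $d+1$ are continuous and bounded in modulus by $C(1+\min_l|t_l|)^{-\alpha}$.

These hold for gamma errors, for multivariate Laplace errors with any nonsingular covariance matrix ($\alpha=2$), and for independent Laplace errors ($\alpha=2d$). They continue to hold when coordinates observed without error, such as a response variable, are appended.

For $s>0$ let $|\varphi|_s$ be the Hölder norm. It controls the derivatives of order at most $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest of these. Let $|\varphi|_0=\sup|\varphi|$. Fix a cube $D$, and let $D^+$ be the concentric cube of twice the side. Define

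$$\mathcal F=\{\text{densities } f:\ |f|_\beta\le L,\ f\ge b\text{ on }D^+\},\qquad \Phi_s=\{\varphi:\ |\varphi|_s\le1,\ \varphi=0\text{ off }D\}.$$

The volume of a set $I$ is $|I|$. For a random variable $\xi$ we write $\|\xi\|_p=(\mathrm E|\xi|^p)^{1/p}$, while norms of functions are written $\|\cdot\|_{L_p}$ and $\|\cdot\|_\infty$. The worst case bias and error of an estimator $\hat\mu$ are

$$B(\hat\mu)=\sup_{f\in\mathcal F}\sup_{\varphi\in\Phi_s}|\mathrm E\hat\mu(\varphi)-\mu(\varphi)|,\qquad R(\hat\mu)=\sup_{f\in\mathcal F}\sup_{\varphi\in\Phi_s}\|\hat\mu(\varphi)-\mu(\varphi)\|_2.$$

For the oracle, as for the empirical distribution of uncontaminated data, $B=0$.

We call $\hat\mu$ *bona fide* if it is always a probability distribution. Let $\mathcal W^{\pm}(W)$ be the class of estimators $\hat\mu_{\boldsymbol w}$ whose weights are functions of the data, with $\bar w=1$ and $\sup_{\mathcal F}\mathrm E\,\overline{w^2}\le W$. Let $\mathcal W^+(W)$ be the subclass with non-negative weights. For non-negative weights $\overline{w^2}\le n$ always, so $W=n$ imposes no restriction.

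### 2.2 The Least Bias

**Theorem 1:**
Assume that

(i) the errors satisfy (E1) and (E2);

(ii) $\beta>0$, $s\ge0$, $0<b<1/|D^+|$, and $L$ is sufficiently large.

Put $\gamma=(\beta+s)/(2\alpha+d)$. Then there are constants $W_0\ge3$ and $c_*>0$ such that the following hold as $n\to\infty$, uniformly in $W$.

(a) $\inf\{B(\hat\mu):\hat\mu\in\mathcal W^+(W)\}\asymp(n\log W)^{-\gamma}$ for $W_0\le W\le n$.

(b) $\inf\{B(\hat\mu):\hat\mu\text{ bona fide}\}\asymp(n\log n)^{-\gamma}$.

(c) $\inf\{B(\hat\mu):\hat\mu\in\mathcal W^\pm(W)\}\asymp(nW)^{-\gamma}$ for $W_0\le W\le n^{c_*}$.

This is proved in appendices A and B.

By (a) and (b), nothing is lost in order of magnitude by confining a bona fide estimator to the contaminated data points. By (a) and (c), non-negative weights need an exponentially larger penalty than signed weights to reach the same bias.

When $s=0$, the bias is the total variation norm on $D$ of the difference between $\mu$ and the unconditional law of one draw from $\hat\mu$. Part (b) therefore gives the accuracy with which a clean observation can be generated from $n$ contaminated ones. For univariate Laplace errors and $\beta=2$ it is $(n\log n)^{-2/5}$, whereas $f$ can be estimated only at rate $n^{-2/9}$.

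### 2.3 One Set of Weights for Many Purposes

If $s>\alpha$, each $\varphi\in\Phi_s$ has its own unbiased estimator,

$$\breve\mu(\varphi)=\frac1n\sum_{i=1}^nv_\varphi(Y_i),\qquad\psi_{v_\varphi}(t)=\psi_\varphi(t)/\psi_\eta(-t),$$

with variance $O(1/n)$. Söhl and Trabs (2012) give conditions, for $d=1$, under which $v_\varphi$ yields the efficient influence function. The next result says when a single reweighting can replace all these estimators.

**Theorem 2:**
Assume the conditions of Theorem 1, and let $s>\alpha$ and $W_0\le W=W_n\le n$. Then

$$\inf\{R(\hat\mu):\hat\mu\in\mathcal W^+(W)\}\asymp n^{-1/2}+(n\log W)^{-\gamma}.$$

There are estimators in $\mathcal W^+(W)$ with

$$\sup_{f\in\mathcal F}\sup_{\varphi\in\Phi_s}\|\hat\mu(\varphi)-\breve\mu(\varphi)\|_2=o(n^{-1/2})$$

if and only if either $\beta+s>\alpha+d/2$, or $\beta+s=\alpha+d/2$ and $W_n\to\infty$. If $\beta+s<\alpha+d/2$, then no bona fide estimator has $R(\hat\mu)=O(n^{-1/2})$.

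The logarithm in Theorem 1 thus decides the boundary case. Note also that $d$ includes coordinates observed without error. Each of these raises the threshold by one half, although it has no effect on the rate for $\breve\mu(\varphi)$.

The weights in Theorems 1 and 2 depend on the class $\mathcal F$ and on $s$. This dependence can be removed if we allow a factor $n^{o(1)}$.

**Theorem 3:**
Assume (E1). There is a rule for computing non-negative weights with $\bar w=1$, depending only on $\eta$, with the following property. For every $\beta>0$, every $s>\alpha$, every cube $D$, and every density $f$ that is positive everywhere and has $|f|_\beta<\infty$,

$$\sup_{\varphi\in\Phi_s}\|\hat\mu_{\boldsymbol w}(\varphi)-\breve\mu(\varphi)\|_2\le n^{-\{s+\min(\beta,d/2)\}/(2\alpha+d)+o(1)}.$$

In particular, let $K$ be infinitely differentiable with compact support, and let $n^{-a}\le h\le1$ for some $a<1/(2\alpha+d)$. Then (2) and (3) satisfy $\|\hat f_{\boldsymbol w}(x)-\breve f(x)\|_2=O(n^{-A})$ for every $A$, uniformly for $x$ in bounded sets.

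The range of bandwidths includes the usual optimal choice $n^{-1/(2\alpha+2\beta+d)}$ for every $\beta>0$. One may therefore compute the weights once, choose the kernel and bandwidth afterwards, and obtain on bounded sets the asymptotic mean squared error of the classical estimator.

### 2.4 Targets That May Vanish

The lower bound on $f$ cannot be dropped. Without it, the least bias of a bona fide estimator is of the same order as the least error.

**Theorem 4:**
Assume (E1) and (E2). Let $b=0$, $\beta>0$, $s\ge0$ with $s\ne\alpha+d/2$, and let $L$ be sufficiently large. Then, with infima taken over bona fide estimators,

$$\inf B(\hat\mu)\asymp\inf R(\hat\mu)\asymp n^{-1/2}+n^{-(\beta+s)/(2\alpha+2\beta+d)}.$$

Hence for $\alpha<s<\alpha+d/2$ the root-$n$ rate is lost however large $\beta$ may be.

## 3 Construction of the Weights

Assume (E1) and $b>0$. For $f\in\mathcal F$ we have $g\le L$, and $g\ge b_0$ on $D$, where $b_0>0$ depends only on $b$, $D$ and $\eta$. Put $b'=b/2$ and $c_0=b/(4L)$.

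Fix an integer $k>\max(\beta,s)$. Let $\kappa^0$ be a symmetric, infinitely differentiable, compactly supported kernel whose moments of orders $1,\dots,k$ vanish. Let $\kappa=2\kappa^0-\kappa^0*\kappa^0$ be the corresponding twicing kernel, and let $u_h$ be the deconvolution kernel (2) formed from $\kappa$. For small constants $\varepsilon,\delta\in(0,1/2)$ we use three scales,

$$h=(\delta n\log W)^{-1/(2\alpha+d)},\qquad \ell\asymp h^{1-\varepsilon},\qquad r=h^{1+\alpha/d},\tag{4}$$

where $\ell$ is chosen so that $D$ divides into cubic cells of side $\ell$. These scales are unrelated to any bandwidth later used in (3).

Take four disjoint blocks of $m=\lfloor n/4\rfloor$ observations, with empirical distributions $P_1,\dots,P_4$. Write $\breve f_h=u_h*P_1$ and $\breve g_r=\kappa_r*P_1$.

### 3.1 A Product Estimator

The estimator $\breve f_h$ has the required bias, but its variance bound is of order $\delta\log W$, so it need not be close to $f$ or non-negative. We keep its stable part $\breve f_\ell$ and replace the remaining sum by a product:

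$$M(x)=\prod_{i\in\text{block }1}\Big\{1+\frac{(u_h-u_\ell)(x-Y_i)}{mb'}\Big\},\qquad F=b'M+(\breve f_\ell-c_0\breve g_r-b')_+.\tag{5}$$

For large $n$ every factor is positive. Although $b'(M-1)$ may be far from $\breve f_h-\breve f_\ell$, the two have nearly the same expectation. The mean square of $M$ is exponential in the variance of the sum that it replaces, which explains the term $\log W$. Products of independent factors are a familiar device for unbiased estimation of exponentials in simulation; see Beskos et al. (2006) and Jacob and Thiery (2015).

### 3.2 Transfer to the Data

To turn $F$ into weights we need a non-negative and nearly unbiased estimator of $1/g$. The identity $1/g=\int_0^\infty e^{-tg}\,dt$ suggests

$$q(x)=\frac{m+1}m\int_0^{\log^2n}\prod_{i\in\text{block }2}\Big\{1-\frac{t\kappa_r(x-Y_i)}m\Big\}\,dt.\tag{6}$$

Define a measure $\nu$ on the third block, and a signed residual $\rho$, by

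$$\nu=1_DFq\,P_3,\qquad\rho=1_D(\breve f_h\,dx-c_0P_1)-\nu.$$

### 3.3 Calibration

The fourth block is used to cancel the local moments of $\rho$, in the manner of survey calibration (Deville and Särndal, 1992). Let $\mathcal A$ be the event that, for each cell $I$ and each polynomial $\pi$ of degree at most $k$,

$$P_4(I)\le2L|I|\qquad\text{and}\qquad P_4(\pi^21_I)\ge\frac{b_0}2\int_I\pi^2.$$

On $\mathcal A$, let $\pi_{Ij}$ be a basis for these polynomials on $I$ that is orthonormal with respect to $P_4/|I|$, extended by zero off $I$. Put

$$z=\sum_{I,j}|I|^{-1}\rho(\pi_{Ij})\,\pi_{Ij},\qquad\nu^*=\nu+1_D(c_0+z)P_4.$$

Let $\mathcal G$ be the event that $\mathcal A$ holds, $|z|\le c_0$, $\nu^*(D)\le1$, and at least $nb|D|/2$ observations lie outside $D$. On $\mathcal G$, use $\nu^*$ inside $D$ and share the remaining mass equally among the observations outside $D$. Off $\mathcal G$, use equal weights. Finally, average the resulting distributions over the $n$ cyclic relabellings of the sample. The result is an estimator $\hat\mu_{\boldsymbol w}$ with $w_i\ge0$ and $\bar w=1$.

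**Proposition 1:**
Assume (E1), and let $\beta>0$, $s\ge0$, $b>0$ and $\zeta>0$. Then $k$, $\varepsilon$ and $\delta$ can be chosen so that, for large $n$ and uniformly in $3\le W\le n$, $f\in\mathcal F$ and $\varphi\in\Phi_s$,

$$\mathrm E\,\overline{w^2}\le CW^{1/2},\qquad|\mathrm E\hat\mu_{\boldsymbol w}(\varphi)-\mu(\varphi)|\le Ch^{\beta+s},$$

and, if $s>\alpha$,

$$\|\hat\mu_{\boldsymbol w}(\varphi)-\breve\mu(\varphi)\|_2\le C(h^{\beta+s}+h^{s+d/2-\zeta}).\tag{7}$$

One choice serves any given finite set of pairs $(\beta,s)$.

Appendix A contains the proof.

## 4 Normal Measurement Error

The simulations of Hazelton and Turlach (2009) involve normal mixtures observed with normal error. The exponent of the least bias can be found in this setting too.

**Theorem 5:**
Assume that

(i) $\eta=N(0,\Sigma)$, with $\Sigma$ positive definite;

(ii) $\mathcal F$ is replaced by the class of all location mixtures of $N(0,H)$ that are at least $b$ on $D^+$, where $H$ is positive definite and $b>0$ is sufficiently small.

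Let $\lambda$ be the smallest eigenvalue of $\Sigma^{-1}H$. Then for each $s\ge0$,

$$\inf B(\hat\mu)=n^{-\lambda/2+o(1)}.$$

This holds whether the infimum is over all bona fide estimators or over $\mathcal W^+(W_0)$, for a large enough constant $W_0$.

The upper bound is valid for every $b>0$. For comparison, when $d=1$ the classical estimator with its best bandwidth has error $n^{-\lambda/(2+2\lambda)+o(1)}$ on such classes (Lacour, 2006). Kim and Sen (2026) study likelihood estimation and minimax rates in this model. If $d=1$, $H=1$ and $\Sigma=1/4$, the exponent for the classical error is $2/5$, while that for the least bias is $2$.

## 5 Conclusions

Data driven weights cannot remove the effect of measurement error exactly. Where the target is bounded away from zero, however, they can make the bias much smaller than the error with which the density can be estimated, and a bounded ridge penalty suffices for this. For ordinary smooth errors, relaxing the penalty gains only a logarithm, and no other bona fide method gains more.

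The weights of section 3 were designed to establish rates, and we have not studied them in finite samples. We do not claim that the quadratic program of Hazelton and Turlach (2009) attains these rates. That question remains open, as does the case $s=\alpha+d/2$ of Theorem 4. All our results concern functions supported in a bounded set, and the least bias in the tails has yet to be determined.

## A Proof of Proposition 1

Throughout the appendices $n$ is large, and $c$, $C$ and $C_p$ denote positive constants that do not depend on $n$, $W$, $f$ or $\varphi$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We use the martingale form of Rosenthal's inequality (Burkholder, 1973): for martingale differences $\Delta_i$ and $p\ge2$,

$$\mathrm E\Big|\sum\Delta_i\Big|^p\le C_p\Big\{\mathrm E\Big(\sum\mathrm E_{i-1}\Delta_i^2\Big)^{p/2}+\sum\mathrm E|\Delta_i|^p\Big\},\tag{8}$$

where $\mathrm E_{i-1}$ is expectation conditional on the past.

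**Lemma 1:**
Let $Y_1,\dots,Y_m$ be a random sample from a density $g\le L$, and let $u$ be real and square integrable with $\|u\|_\infty\le m/4$. Put

$$M(x)=\prod_{i=1}^m\{1+u(x-Y_i)/m\},\qquad V=\|u\|^2_{L_2}/m,\qquad U=\max(\|\psi_u\|_\infty^2,V)/m.$$

Then $\mathrm EM=(1+u*g/m)^m$, and $\|M(x)\|_p\le\exp\{u*g(x)+C_pV\}$ for $p\ge2$. If $u*g\le1$ on $D$, then for any square integrable $\omega$,

$$\Big\|\int_D\omega\,(M-\mathrm EM)\Big\|_p\le C_pe^{C_pV}U^{1/2}\|\omega\|_{L_2}.\tag{9}$$

The bound (9) also holds with $M(x)$ replaced by $m^{-1}\sum u(x-Y_i)$. In that case neither the exponential factor nor the condition on $u*g$ is needed.

*Proof.* Let $a=1+u*g/m$, and let $\xi_i(x)=\{u(x-Y_i)-u*g(x)\}/\{ma(x)\}$. Then $3/4\le a\le5/4$, $\mathrm E\xi_i=0$, $|\xi_i|\le2/3$ and $\mathrm E\xi_i^2\le2LV/m$. We have $M=a^mN_m$, where $N_i=\prod_{j\le i}(1+\xi_j)$. Since $(1+\xi_j)^p\le1+p\xi_j+C_p\xi_j^2$, it follows that $\|N_i(x)\|_p\le e^{C_pV}$. This gives the first two statements.

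The integral in (9) equals $\sum\Delta_i$, where $\Delta_i$ is $m^{-1}\int\omega_i(x)u(x-Y_i)\,dx$ minus its conditional mean, and $\omega_i=1_D\,\omega\,a^{m-1}N_{i-1}$. Parseval's identity and the Cauchy–Schwarz inequality give, respectively,

$$\mathrm E_{i-1}\Delta_i^2\le Lm^{-1}U\|\omega_i\|_{L_2}^2,\qquad|\Delta_i|\le2U^{1/2}\|\omega_i\|_{L_2}.$$

Hence $\mathrm E|\Delta_i|^p\le C_pm^{-1}U^{p/2}\,\mathrm E\|\omega_i\|_{L_2}^p$. By Minkowski's inequality, $(\mathrm E\|\omega_i\|_{L_2}^p)^{1/p}\le Ce^{C_pV}\|\omega\|_{L_2}$. Now apply (8). For the sample mean, use the same argument with $\omega_i=1_D\omega$. ∎

### A.1 Kernel Estimates and Choice of Constants

Write $f_h=\kappa_h*f=u_h*g$ and $g_r=\kappa_r*g$. Condition (E1) gives

$$\|\psi_{u_h}\|_\infty\le Ch^{-\alpha},\qquad\|u_h\|_{L_2}\le Ch^{-\alpha-d/2},\qquad\|u_h\|_\infty\le Ch^{-\alpha-d}.$$

Taylor's theorem gives $\|f_h-f\|_\infty\le Ch^\beta$ and $\|g_r-g\|_\infty\le Cr^\beta$. Since $1-\psi_\kappa=(1-\psi_{\kappa^0})^2$, for $\varphi\in\Phi_s$ we have

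$$\Big|\int\varphi\,(f_h-f)\Big|\le\|\varphi-\kappa_h^0*\varphi\|_{L_1}\|f-\kappa^0_h*f\|_\infty\le Ch^{\beta+s}.\tag{10}$$

Also $\|\varphi-\kappa_y^0*\varphi\|_{L_2}\le Cy^s$ for $0<y\le1$. Parseval's identity therefore gives

$$\int_{|t|\ge x}|\psi_\varphi(t)|^2\,dt\le C(1+x)^{-2s}\qquad(x\ge0).\tag{11}$$

If $s>\alpha$, we sum (11) over dyadic shells and use $|1-\psi_\kappa(ht)|\le C\min(1,|ht|^k)$ to obtain

$$\|v_\varphi\|_{L_2}\le C,\qquad\|\kappa_h*v_\varphi-v_\varphi\|_{L_2}\le Ch^{s-\alpha}.\tag{12}$$

Choose $\varepsilon$ so that $\varepsilon(s+2\beta)\le\beta$, $\varepsilon s\le\alpha\beta/d$ and $\varepsilon(s+d)\le\zeta$. Then

$$\ell^s(\ell^{2\beta}+r^\beta)\le Ch^{\beta+s}.\tag{13}$$

Whatever the value of $\delta$, we have $h=n^{-1/(2\alpha+d)+o(1)}$. We may thus choose $p\ge4$ with $nh^{p\varepsilon d/4}\le h^{4(\beta+s)}$. The constant $\delta$ is chosen last, below. Each requirement says that $k$ or $p$ is large enough, or that $\varepsilon$ or $\delta$ is small enough. Finitely many pairs $(\beta,s)$ can therefore be treated together.

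### A.2 The Residual

Apply Lemma 1 to (5), with $u=(u_h-u_\ell)/b'$. Here $\|u\|_\infty=o(m)$, $V\le C\delta\log W$, $U\le Ch^d\log n$ and $u*g=(f_h-f_\ell)/b'=O(\ell^\beta)$. In particular,

$$b'\,\mathrm EM=b'+f_h-f_\ell+O(\ell^{2\beta}).$$

Let $G=\breve f_\ell-c_0\breve g_r-b'$, so that $F=b'M+G+G_-$. On $D$ we have $\mathrm EG\ge b/5$. The variance of $G(x)$ is $O(n^{-c})$, as is each of its random summands, because

$$n^{-1}\ell^{-2\alpha-d}\le Ch^{\varepsilon(2\alpha+d)}\log n,\qquad n^{-1}r^{-d}\le h^\alpha\log n.$$

By Bernstein's inequality, $\|G(x)\|_p\le C_p$ and $\|G_-(x)\|_p$ is negligible. Hence on $D$,

$$\mathrm EF=f_h-c_0g_r+O(\ell^{2\beta}),\qquad\|F(x)\|_p\le C_pW^{C_p\delta}.\tag{14}$$

Next apply Lemma 1 to the integrand of (6), with $u=-t\kappa_r$. Now $\|u\|_\infty=o(m)$, $V=o(1)$, $U\le Cn^{-1}\log^4n$, and $u*g\le-tb_0/2$ on $D$. Integration over $t$ gives

$$\mathrm Eq=\{1-(1-m^{-1}g_r\log^2n)^{m+1}\}/g_r,$$

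and so, on $D$,

$$g\,\mathrm Eq=1+O(r^\beta),\qquad\|q(x)\|_p\le C_p,\qquad\Big\|\int_D\omega\,(q-\mathrm Eq)\Big\|_p\le C_p\frac{\log^4n}{n^{1/2}}\|\omega\|_{L_2}.\tag{15}$$

Let $I$ be a cell or $D$ itself, and let $\omega$ be non-random with $|\omega|\le1_I$. Since the blocks are independent, $\mathrm E\rho$ has density $f_h-c_0g-g\,\mathrm Eq\,\mathrm EF$ on $D$. By (14) and (15),

$$|\mathrm E\rho(\omega)|\le C(\ell^{2\beta}+r^\beta)|I|.\tag{16}$$

For the fluctuation, let $P$ be the distribution of $Y_1$ and write

$$\nu(\omega)-\mathrm E\nu(\omega)=(P_3-P)(\omega Fq)+\int\omega gF\,(q-\mathrm Eq)+\int\omega g\,\mathrm Eq\,(F-\mathrm EF).\tag{17}$$

Apply (8) to the first term, conditionally on blocks 1 and 2. As $n|I|\ge1$, its $p$-norm is at most $C_pW^{C_p\delta}(|I|/n)^{1/2}$. The same bound holds for $(P_1-P)(\omega)$. For the second term, apply (15) conditionally on block 1; this gives the same bound multiplied by $\log^4n$. For the third term, and for $\int\omega(\breve f_h-f_h)$, apply (9) to $M$, $\breve f_\ell$, $\breve g_r$ and $\breve f_h$. In each of these cases $U\le Ch^d\log n$, and the contribution of $G_-$ is negligible. Since $n^{-1/2}\log^4n\le h^{d/2}$, we conclude that

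$$\|\rho(\omega)-\mathrm E\rho(\omega)\|_p\le C_pW^{C_p\delta}(\log n)\,h^{d/2}|I|^{1/2}\le h^{d/2-\varepsilon d/4}|I|^{1/2}.\tag{18}$$

The constant $C_p$ does not depend on $\delta$, so the last inequality holds for all $W\le n$ once $\delta$ is small enough. We also take $\delta$ small enough that (14) gives $\mathrm EF(x)^2\le CW^{1/2}$.

### A.3 The Event $\mathcal G$

We have $n\ell^d\ge n^c$. Apply Bernstein's inequality to the entries of the Gram matrix of a Legendre basis in each cell. This shows that $\Pr(\mathcal A^c)$ is negligible.

On $\mathcal A$ the functions $\pi_{Ij}$ are uniformly bounded. The cellwise least squares operator

$$\Pi\varphi=\sum_{I,j}|I|^{-1}P_4(\varphi\pi_{Ij})\,\pi_{Ij}$$

is then bounded in the supremum norm, and it reproduces polynomials of degree at most $k$ on each cell. Hence $\omega_\varphi=1_{\mathcal A}(\Pi\varphi-\varphi)$ satisfies $|\omega_\varphi|\le C\ell^s1_D$ for $\varphi\in\Phi_s$. Since $P_4(z\varphi)=\rho(\Pi\varphi)$, on $\mathcal A$ we have $\nu^*(\varphi)=S(\varphi)$, where

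$$S(\varphi)=\int\varphi\breve f_h+c_0(P_4-P_1)(\varphi)+\rho(\omega_\varphi).\tag{19}$$

The residual $\rho$ is independent of block 4. Conditionally on that block, (16) and (18) show that $|I|^{-1}\rho(\pi_{Ij})$ has mean $o(1)$ and centred $p$-norm at most

$$Ch^{-\varepsilon d/4}(h/\ell)^{d/2}\le Ch^{\varepsilon d/4}.$$

There are fewer than $n$ of these coefficients.

Since $\Pi1_D=1_D$, on $\mathcal A$ we also have $\nu^*(D)=\int_D\breve f_h+c_0(P_4-P_1)(D)$. The right side has mean $\mu(D)+o(1)\le1-b|D|+o(1)$, and centred $p$-norm at most $Ch^{\varepsilon d/4}$. Finally, $\Pr(Y_1\notin D)\ge b(|D^+|-|D|)\ge b|D|$. The inequalities of Markov and Bernstein now give

$$\Pr(\mathcal G^c)\le Cnh^{p\varepsilon d/4}\le Ch^{4(\beta+s)}.$$

### A.4 Completion of the Proof

Let $\tilde\mu$ be the estimator before cyclic averaging. It equals $S$ on $\mathcal G$ for all $\varphi\in\Phi_s$, and the preceding bounds give $\|S(\varphi)\|_4\le C$. Therefore

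$$\|\tilde\mu(\varphi)-S(\varphi)\|_2\le C\Pr(\mathcal G^c)^{1/4}\le Ch^{\beta+s}.$$

Take expectations in (19), conditioning on block 4 in the last term. By (10), (13) and (16), $|\mathrm ES(\varphi)-\mu(\varphi)|\le Ch^{\beta+s}$.

The weights of $\tilde\mu$ are bounded by a constant, except for points of block 3 in $D$. At those points they are at most $1+(n/m)F(Y_i)q(Y_i)$. Hence their expected mean square is at most $CW^{1/2}$. Cyclic averaging leaves the bias unchanged and, by convexity, does not increase the expected mean square.

If $s>\alpha$, then $\int\varphi\breve f_h=P_1(\kappa_h*v_\varphi)$. Thus

$$S(\varphi)-\{P_1(v_\varphi)+c_0(P_4-P_1)(\varphi)\}=P_1(\kappa_h*v_\varphi-v_\varphi)+\rho(\omega_\varphi).$$

By (10), (12), (13), (16) and (18), the right side has 2-norm at most

$$C(h^{\beta+s}+n^{-1/2}h^{s-\alpha}+\ell^sh^{d/2-\varepsilon d/4})\le C(h^{\beta+s}+h^{s+d/2-\zeta}),$$

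where we have used $n^{-1}h^{-2\alpha}\le h^d\log n$. The cyclic average of the expression in braces is exactly $\breve\mu(\varphi)$. This proves (7). ∎

## B Proofs of Theorems 1 and 2

### B.1 Upper Bounds in Theorem 1

Proposition 1 gives the upper bounds in (a) and (b), since $CW^{1/2}\le W$ when $W\ge W_0$ and $W_0$ is large.

For (c), take $h=(\delta nW)^{-1/(2\alpha+d)}$ in (4), replace (5) by $F=\breve f_h-c_0\breve g_r$, and leave the rest of the construction unchanged. If $c_*$ is small, then $n^{-1}r^{-d}\le h^\alpha W\le n^{-c}$, so (15) still holds. In place of (14) we have $\mathrm EF=f_h-c_0g_r$ and, by (8), $\|F(x)\|_p\le C_p(1+\delta W)^{1/2}$. In Lemma 1 we now have $U\le Ch^dW$.

Hence (16) holds, and so does (18) with $W^{C_p\delta}$ replaced by $W^{1/2}$, provided again that $c_*$ is small. Sections A.3 and A.4, with $p$ large enough, give bias $O(h^{\beta+s})$ and $\mathrm E\,\overline{w^2}\le C(1+\delta W)$. The latter is at most $W$ when $\delta$ is small and $W_0$ is large.

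### B.2 A Family of Targets

The following family is used both for $b>0$ and for $b=0$. It depends on a scale $h$ and an amplitude $a\to0$.

By (E2), $\eta$ is not a point mass. There is therefore a cube $D_1\subset D$ with $\sup_y\eta(y-D_1)<1$. Suppose that a density is at least $c(1+|x|)^{-d-1}$ off $D_1$. Restricting the errors to a large ball shows that its convolution with $\eta$ is at least $c'(1+|y|)^{-d-1}$ everywhere.

Let $D_0$ be a smaller cube concentric with $D_1$. Take a smooth density $f^0$ that obeys this lower bound off $D_1$ and equals a constant $b_1$ on $D_0$. If $b>0$, let $f^0$ be fixed and equal to $b_1>b$ throughout $D^+$. If $b=0$, let $b_1=a$. This is arranged by mixing a fixed density that vanishes on $D_0$ with a proportion, of order $a$, of one that is constant and positive there. We require $L\ge|f^0|_\beta+1$.

Choose a smooth function $\chi^0$ with compact support in $(0,1)$ such that $|\chi^0|\le1$, $\chi^0=1$ on an interval, and all its moments of order at most $\alpha+d+1$ vanish. A narrow bump with a small correction elsewhere will do. Let $\chi(x)=\prod_l\chi^0(x_l)$, and let $\omega$ be a smooth density supported where $\chi=1$.

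Place $N\asymp h^{-d}$ disjoint cubes of side $h$ in $D_0$, with corners $x_j$. Put $\chi_j(x)=\chi\{(x-x_j)/h\}$, and define $\omega_j$ likewise. If $a\le c_1h^\beta$ for a small constant $c_1$, then

$$f_\theta=f^0+a\sum_j\theta_j\chi_j\in\mathcal F\qquad(\theta\in\{-1,0,1\}^N).$$

The derivatives of $\psi_{\chi^0}(y)$ of orders $0,\dots,d+1$ are bounded by $C|y|^\alpha(1+|y|)^{-\alpha-2}$. By (E2), the derivatives of $\psi_\eta\psi_{\chi_j}$ of these orders are bounded by $Ch^{\alpha+d}\prod_l(1+|ht_l|)^{-2}$. Fourier inversion and Parseval's identity give

$$\sup_y\,(1+|y|)^{d+1}|\eta*\chi_j(y)|\le Ch^\alpha,\qquad\int(1+|y|)^{2d+2}\{\eta*\chi_j(y)\}^2\,dy\le Ch^{2\alpha+d}.$$

Fix $j$ and the coordinates of $\theta$ other than $\theta_j$. Let $g_0$ be the density of the data when $\theta_j=0$. When $\theta_j=\pm1$ the density is $g_0(1\pm\xi)$, where $\xi=a\,\eta*\chi_j/g_0$ satisfies

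$$\int\xi g_0=0,\qquad\|\xi\|_\infty\le Cah^\alpha,\qquad\int\xi^2g_0\le Ca^2h^{2\alpha+d}.\tag{20}$$

The likelihood ratios are $\Lambda_\pm=\prod_i\{1\pm\xi(Y_i)\}$.

Given an estimator $\hat\mu$, put $T_j=h^{-d}\hat\mu(\omega_j)$. This estimates $b_1+a\theta_j$. The function $ch^s\sum_j\pm\omega_j$ belongs to $\Phi_s$ for every choice of signs, so for each $\theta$,

$$N^{-1}\sum_j|\mathrm E_\theta T_j-b_1-a\theta_j|\le Ch^{-s}B(\hat\mu).$$

Now choose $j$ uniformly at random and write $T=T_j$. For $\iota\in\{-1,0,1\}$, let $\mathrm E_\iota$ denote expectation over $j$, the data and $\theta$, where $\theta$ is uniform subject to $\theta_j=\iota$. This constraint has probability $1/3$ under the uniform distribution, so

$$|\mathrm E_\iota T-b_1-\iota a|\le Ch^{-s}B(\hat\mu).\tag{21}$$

### B.3 Lower Bounds in Theorem 1

Let $b>0$ and $a=c_1h^\beta$. For a small $\delta>0$, take $h=(\delta^{-1}n\log W)^{-1/(2\alpha+d)}$ in (a), the same with $W=n$ in (b), and $h=(\delta^{-1}nW)^{-1/(2\alpha+d)}$ in (c). In each case $nh^d\ge n^c$, provided that $c_*$ is small.

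We first arrange that

$$\mathrm E_\iota T^2\le CW,\tag{22}$$

with $C$ independent of $\delta$. In (b) this holds because $N^{-1}\sum T_j^2\le N^{-1}(\sum T_j)^2\le Ch^{-d}\le Cn$.

In (a) and (c), let $n^*$ be the largest number of observations in any of the $N$ cubes. The Cauchy–Schwarz inequality gives

$$N^{-1}\sum_jT_j^2\le C\,\overline{w^2}\,n^*/(nh^d).$$

The event $n^*>2Lnh^d$ has negligible probability, and we redefine $T$ to be zero on it. Then (22) holds. Since the original $T$ had second moment $O(nW)$, the means in (21) change by only $o(a)$.

Suppose now that the left side of (21) is at most $a/10$ for $\iota=0,1$. Then

$$\mathrm E_1T-\mathrm E_0T\ge4a/5,\qquad\mathrm E_1T\le2b_1.\tag{23}$$

We shall show that this is impossible for small $\delta$. It then follows that $B(\hat\mu)\ge cah^s$, which is the required bound in each case.

In (c), the bounds (20) and (22) give

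$$\mathrm E_1T-\mathrm E_0T=\mathrm E_0\{T(\Lambda_+-1)\}\le C(Wna^2h^{2\alpha+d})^{1/2}=Ca\delta^{1/2},$$

which contradicts (23).

In (a) and (b) we use the fact that $T\ge0$. Put $S=\sum_i\xi(Y_i)$ and $\tau=a/(4b_1)$. Since $1-\Lambda_+^{-1}\le\log\Lambda_+\le S$,

$$\mathrm E_1T-\mathrm E_0T\le\mathrm E_1(TS)\le\tau\,\mathrm E_1T+\{CW\,\mathrm E_1(S-\tau)_+^2\}^{1/2}.\tag{24}$$

Let $t=A\tau^{-1}\log W$, where $A\ge2$ is a constant. For large $n$ we have $t\ge1$ and $t\|\xi\|_\infty\le1$. Use $e^y\le1+y+y^2$ for $|y|\le1$, together with (20). This gives

$$\mathrm E_1e^{tS}\le\exp(Ct^2na^2h^{2\alpha+d})\le W^{CA^2\delta}\le W,$$

once $\delta$ is small in terms of $A$. As $y_+^2\le t^{-2}e^{ty}$,

$$\mathrm E_1(S-\tau)_+^2\le t^{-2}W^{1-A}\le\tau^2/(A^2W).$$

The right side of (24) is therefore at most $a/2+Ca/A$. For large $A$ this contradicts (23). ∎

### B.4 Proof of Theorem 2

Take $\zeta<s-\alpha$ in Proposition 1. Then $h^{s+d/2-\zeta}=o(n^{-1/2})$, so

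$$\|\hat\mu_{\boldsymbol w}(\varphi)-\breve\mu(\varphi)\|_2\le C(n\log W)^{-\gamma}+o(n^{-1/2})$$

uniformly. By (12), $\breve\mu(\varphi)$ has variance $O(1/n)$, and the upper bound on $R$ follows.

Conversely, $\breve\mu(\varphi)$ is unbiased. Hence both $R(\hat\mu)$ and $\sup\|\hat\mu(\varphi)-\breve\mu(\varphi)\|_2$ are at least $B(\hat\mu)$, to which Theorem 1 applies. To see that $R(\hat\mu)\ge cn^{-1/2}$, take $h$ fixed and $a=n^{-1/2}$ in section B.2. The laws of the sample for $\theta_j=0$ and $\theta_j=1$ have bounded chi-squared divergence by (20), so Le Cam's two point bound applies.

Finally, $(n\log W_n)^{-\gamma}=o(n^{-1/2})$ if and only if $\gamma>1/2$, or $\gamma=1/2$ and $W_n\to\infty$. The last assertion of the theorem follows from Theorem 1(b). ∎

## C Proof of Theorem 3

Enumerate the rational pairs $(\beta,s)$ with $\beta>0$ and $s>\alpha$, and put $D_J=[-J,J]^d$. We first define a rule for each integer $j\ge1$.

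For $J\le j$, let $\hat\mu^{J}$ be the estimator of Proposition 1 with $D=D_J$, $b=1/j$, $L=j$, $W=3$ and $\zeta=1/j$, constructed to serve the first $j$ pairs. Let $\tilde f$ be the estimator (2) with a fixed smooth compactly supported kernel and bandwidth $1/\log n$. Rule $j$ selects $\hat\mu^J$ for the largest $J\le j$ such that $\tilde f\ge2/j$ on $D_J^+$. It uses equal weights if there is no such $J$.

Take one of the first $j$ pairs. Suppose that $|f|_\beta\le j$, and that $f\ge3/j$ on $D_{J_0}^+$ for some $J_0\le j$. Fourier inversion and Minkowski's inequality bound the $p$-norm of $\|\tilde f-\mathrm E\tilde f\|_\infty$ by $C_pn^{-1/2}(\log n)^{\alpha+d}$, for every $p$. Thus $\|\tilde f-f\|_\infty\le1/j$, except on an event of negligible probability.

Outside this event the selected $J$ is at least $J_0$, and $f\ge1/j$ on $D_J^+$. For $\varphi\in\Phi_s$ supported in $D_{J_0}$, we may sum (7) over the at most $j$ values of $J$ with these properties. By (11), $v_\varphi$ is bounded in a Sobolev space of positive order, and hence in $L_p$ for some $p>2$. The exceptional event therefore makes a negligible contribution, by Hölder's inequality.

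It follows that there is an $n_j$ such that, for $n\ge n_j$, rule $j$ satisfies

$$\|\hat\mu_{\boldsymbol w}(\varphi)-\breve\mu(\varphi)\|_2\le n^{-\{s+\min(\beta,d/2)\}/(2\alpha+d)+2/j}$$

for all such pairs, $f$, $J_0$ and $\varphi$. Take the $n_j$ increasing, and use rule $j$ when $n_j\le n<n_{j+1}$. Any fixed rational pair, cube and positive density with $|f|_\beta<\infty$ meet the conditions for all large $j$. Other pairs are handled by rational approximation from below.

For the last assertion take $\varphi=K_h(x-\cdot)$. Then $\breve\mu(\varphi)=\breve f(x)$ and $|\varphi|_s\le Cn^{a(d+s)}$. The difference between the estimators is therefore at most $n^{a(d+s)-s/(2\alpha+d)+o(1)}$ in 2-norm, and $s$ may be taken as large as we please. ∎

## D Proof of Theorem 4

Since $B\le R$, it suffices to bound $B$ below and $R$ above.

For the lower bound use section B.2 with $b_1=a$. We make two choices of parameters. In the first, $h=(n/\delta)^{-1/(2\alpha+2\beta+d)}$ and $a=c_1h^\beta$. In the second, $h$ is fixed and $a=\delta n^{-1/2}$.

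For small $\delta$, (20) shows in both cases that $\sum_i\xi(Y_i)^2$ has mean at most $1/4$ under $\mathrm E_0$, and that its summands are $O(n^{-c})$. By Bernstein's inequality the sum exceeds $1/2$ with negligible probability. When it does not,

$$\Lambda_+\Lambda_-=\prod_i\{1-\xi(Y_i)^2\}\ge1/2.$$

Since $0\le T\le Ch^{-d}$, the Cauchy–Schwarz inequality gives

$$\mathrm E_0T\le\mathrm E_0\{T(2\Lambda_+\Lambda_-)^{1/2}\}+o(a)\le(2\,\mathrm E_1T\;\mathrm E_{-1}T)^{1/2}+o(a).$$

If the left side of (21) were at most $a/10$ for all three values of $\iota$, we would have $0.9\le(2\times2.1\times0.1)^{1/2}+o(1)$, which is false. Hence $B(\hat\mu)\ge cah^s$. The two choices of parameters give the two terms of the rate.

For the upper bound let $\breve f$ be (2) with kernel $\kappa$ and $h=n^{-1/(2\alpha+2\beta+d)}$. Write $\|\Delta\|_*=\sup_{\varphi\in\Phi_s}|\int\varphi\Delta|$. Apply Parseval's identity, and then the Cauchy–Schwarz inequality and (11) on each dyadic shell. Together with (10), this gives

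$$(\mathrm E\|\breve f-f\|_*^2)^{1/2}\le Ch^{\beta+s}+Cn^{-1/2}\sum_{j\ge0}2^{j(\alpha+d/2-s)}\min\{1,(2^jh)^{-\alpha-d}\}.$$

As $s\neq\alpha+d/2$, the right side is $O(h^{\beta+s}+n^{-1/2})$.

Fix a sequence of densities that is $L_1$-dense among all densities. Let $\hat f$ be its first member whose distance from $\breve f$, in $\|\cdot\|_*$, is within $1/n$ of the infimum. Then $\hat f$ is bona fide, and $\|\hat f-f\|_*\le2\|\breve f-f\|_*+1/n$. ∎

## E Proof of Theorem 5

Fix $\varepsilon\in(0,1)$. For the upper bound define $u$ by

$$\psi_u(t)=1\{t^{\mathsf T}\Sigma t\le(1-\varepsilon)\log n\}/\psi_\eta(t).$$

Then $\|u\|_\infty\le n^{(1-\varepsilon)/2+o(1)}$. Since $|\psi_f(t)|\le\exp(-\lambda t^{\mathsf T}\Sigma t/2)$, we also have $\|u*g-f\|_\infty\le n^{-(1-\varepsilon)\lambda/2+o(1)}$.

Put $F=(u*P_1)_+$. On $D$, Hoeffding's inequality shows that $\mathrm EF-u*g$ is negligible, and that $\|F(x)-f(x)\|_p\le C_pn^{-c}$ with $c$ independent of $p$. Define $q$ by (6), with $r=n^{-1/(2d)}$ and $k\ge d\lambda$. Each derivative of $g$ is bounded uniformly over the class, so (15) holds with $k$ in place of $\beta$.

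The measure $\nu=1_DFqP_3$ therefore has bias at most $n^{-(1-\varepsilon)\lambda/2+o(1)}$ on $D$. By (17), $\|\nu(D)-\mu(D)\|_p\le C_pn^{-c}$ for every $p$, so $\Pr\{\nu(D)>1\}$ is negligible. Share the remaining mass among the observations outside $D$. Use equal weights instead if $\nu(D)>1$ or there are fewer than $nb|D|/2$ such observations. This changes the bias negligibly, and $\mathrm E\,\overline{w^2}$ is eventually bounded by a constant that does not depend on $\varepsilon$.

For the lower bound, translate so that $D$ is centred at the origin. Let $\chi$ be a density whose Fourier transform is smooth, non-negative and supported in the unit ball. Let $p_0$ be the density proportional to $(1+|x|)^{-d-1}$. Choose $t_n$ with $Ht_n=\lambda\Sigma t_n$ and $t_n^{\mathsf T}\Sigma t_n=(1+\varepsilon)\log n$. The mixing densities

$$\tfrac12p_0(x)+\tfrac12\chi(x)\{1\pm\cos(t_n^{\mathsf T}x)\}$$

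produce targets $f_\pm=f^0\pm\Delta$, where $f^0$ is fixed and positive and $\|\Delta\|_\infty\to0$. Both targets belong to the class for large $n$, provided that $b<\min_{D^+}f^0$.

The transform $\psi_\Delta$ is non-negative and is supported within unit distance of $\pm t_n$. Hence

$$\Delta(0)=n^{-(1+\varepsilon)\lambda/2+o(1)},\qquad\|\nabla\Delta\|_\infty\le(|t_n|+1)\Delta(0).$$

A bump of radius $c(\log n)^{-1/2}$ at the origin thus provides a $\varphi\in\Phi_s$ with

$$\int\varphi\,(f_+-f_-)=n^{-(1+\varepsilon)\lambda/2+o(1)}.\tag{25}$$

The squared Hellinger distance between $f_+*\eta$ and $f_-*\eta$ is at most

$$C\int(1+|y|)^{d+1}\{\Delta*\eta(y)\}^2\,dy\le n^{-(1+\varepsilon)(1+\lambda)+o(1)},$$

by Parseval's identity applied to the derivatives of $\psi_\Delta\psi_\eta$. The total variation distance between the two laws of the sample is therefore at most $n^{-(1+\varepsilon)\lambda/2-\varepsilon/2+o(1)}$.

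For a bona fide estimator $|\hat\mu(\varphi)|\le1$, so its two expectations differ by at most twice this distance. That is of smaller order than (25), and so $B(\hat\mu)\ge n^{-(1+\varepsilon)\lambda/2+o(1)}$. Since $\varepsilon$ was arbitrary in both bounds, the theorem follows. ∎
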